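\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}_c}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Smooth Semiglobal Nonlinear Output Regulation: A Countable Immersion Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper designs finite-dimensional regulators for smooth systems of relative degree one whose zero dynamics have a compact attractor that is globally asymptotically and locally exponentially stable. When the attractor is the graph of a smooth solution of the regulator equations, a $C^\infty$ regulator is shown to exist \emph{without any immersion condition} for every uncertain linear exosystem with bounded trajectories, and for every nonlinear exosystem with periodic trajectories. For a general attractor, a nonlinearly parameterized immersion condition is shown to suffice, with no monotonicity or excitation hypothesis. Each closed-loop trajectory is bounded and the regulated output tends to zero, though not necessarily uniformly in the initial state.
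\end{abstract}

\section{Introduction}

In output regulation, a feedback has to keep the state of a plant bounded and steer an error to zero, in spite of signals produced by an autonomous exosystem. By the internal model principle \cite{FW,IB}, the regulator must be able to generate all the steady-state inputs. The available designs differ mainly in what they assume about these inputs.

The usual assumption is an immersion condition, that is, a differential equation satisfied by the steady-state inputs. This equation is linear with uncertain coefficients in \cite{SIM}, nonlinear and known in \cite{BI04}, and nonlinear but linearly parameterized in \cite{DMI}. The last two works use the nonequilibrium theory of \cite{BI03}. Wang and Kellett \cite{WK} allow a nonlinear parameterization, provided that it has a monotonicity property and is persistently excited. Later designs use identifiers, and are exact when the model set contains an exact model and the identifier's requirements are met \cite{BBM}. Other designs avoid adaptation when the exosystem is linear and the steady-state input is polynomial \cite{IMP,WGCB,WGB}.

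Without an immersion condition, Marconi, Praly and Isidori \cite{MPI07} prove that a \emph{continuous} regulator always exists. Locally Lipschitz regulators have been obtained at the price of a residual error \cite{MP08}, or under additional immersion or observability conditions \cite{MPI10}. For periodic signals of known period, exact regulation is achieved in \cite{APM} with an infinite-dimensional internal model. To the best of our knowledge, it has remained open whether every smooth exponentially minimum-phase plant admits a locally Lipschitz finite-dimensional regulator, even when the exosystem is one harmonic oscillator.

This paper addresses the regulation problem of \cite{WK} under the same stability assumptions on the zero dynamics, and extends the main result \cite[Proposition 2]{WK} in two ways.
\begin{itemize}
\item Suppose that the attractor of the zero dynamics is a smooth graph over the exosystem. Then the immersion, monotonicity and excitation hypotheses can all be deleted if the exosystem is linear, or has periodic trajectories, and the regulator is $C^\infty$. Frequencies may be unknown, resonant or zero, and the plant need not be analytic. Smoothness of any finite order is obtained for a larger class of exosystems, built from minimal flows on compact manifolds.
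\item For a general attractor, the immersion condition of \cite{WK} suffices by itself. With an immersion of order $d$ and $m$ parameters, the regulator has order $d+m+1$, in place of $2d+m+1$.
\end{itemize}
Both statements follow from one theorem, in which the immersion condition is replaced by a countable list of parameterized models. The main point is that recurrence of the exosystem produces such a list for \emph{every} smooth plant in the first class. Unlike \cite{WK,MPI07}, we do not obtain an asymptotically stable attractor. Uniform convergence is in fact impossible for locally Lipschitz regulators under our hypotheses (Proposition \ref{pro-limits}).

Several ingredients come from earlier work. Searching a list of controllers with a monotone variable goes back to M{\aa}rtensson \cite{Mar}; see also Pomet \cite{Pom}. Tyukin et al.\ \cite{Tyu} use a dense search to estimate nonlinear parameters to a prescribed accuracy, and space-filling curves are a standard search device in global optimization \cite{SS}. The linear filters and the generic choice of their poles are from \cite{AP,MPI07} and rest on a lemma of Coron \cite{Cor}. The high-gain model is from \cite{BI04}. An example in which a filter smooths out a flat output appears in \cite[Chapter 4]{Bor}.

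Section \ref{sec-2} states the problem and the assumptions. Section \ref{sec-3} constructs the regulator and proves the main theorem. Section \ref{sec-4} gives an example and some limits of the result, and Section \ref{sec-5} concludes. The remaining proofs are in the Appendix.

{\bf Notations:} Smooth means $C^\infty$. $L_{\ff}$ is the Lie derivative and $D^+$ the upper right Dini derivative. $(A_d,B_d,C_d)$ describes a chain of $d$ integrators. Manifolds have no boundary. A flow on a compact space is \emph{minimal} if each of its orbits is dense.

\section{Preliminaries}\label{sec-2}

\subsection{Problem Statement}

Consider the plant
\begin{equation}\label{plant}
\begin{aligned}
\dot z&=f_0(v,z)+f_1(v,z,x)x,\\
\dot x&=q(v,z,x)+b(v,z,x)u,\qquad y_e=x,
\end{aligned}
\end{equation}
with $z\in\R^n$ and $x,u\in\R$. The signal $v=(\rho,w)\in\R^{n_\rho+n_w}$ obeys
\begin{equation}\label{exo}
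\dot\rho=0,\qquad \dot w=s(\rho,w),
\end{equation}
and ranges over a compact forward invariant set $\cV$. All the maps are smooth, and $b\ge b_0>0$ on $\cV\times\R^n\times\R$.

Given compact sets $\mathcal C_z\subset\R^n$ and $\mathcal C_x\subset\R$, we seek a regulator
\begin{equation}\label{reg}
\dot x_c=\varphi_c(x_c,y_e),\quad u=\gamma_c(x_c,y_e),\quad x_c\in\R^{n_c},
\end{equation}
such that each closed-loop trajectory starting in $\cV\times\mathcal C_z\times\mathcal C_x\times\R^{n_c}$ is bounded and satisfies $y_e(t)\to0$. We then say that \eqref{reg} \emph{solves the problem}. This is the problem of \cite{WK}, except that $x_c(0)$ is unrestricted. The regulator is of class $C^r$ if $\varphi_c$ and $\gamma_c$ are.

Put $\bz=(v,z)$. We write $\dot\bz=\ff(\bz)$ for the zero dynamics, formed by \eqref{exo} and $\dot z=f_0(v,z)$, and $\Phi_t$ for their flow. The input that keeps $x$ at zero is
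\[
u^*(\bz)=-q(\bz,0)/b(\bz,0).
\]

\subsection{Standing Assumptions}

The first two assumptions are those of \cite{WK}, where the attractor is taken to be a product $\cV\times\mathcal A_z$.

\begin{assumption}\label{as1}
There are a nonempty compact set $\cZ\subset\cV\times\R^n$ and $\delta_1\in\mathcal{KL}$ such that, with $|\bz|_c:=\dist(\bz,\cZ)$,
\[
|\Phi_t(\bz)|_c\le\delta_1(|\bz|_c,t),\qquad \bz\in\cV\times\R^n,\ t\ge0 .
\]
\end{assumption}

\begin{assumption}\label{as2}
There are $M,a_0,\delta_2>0$ such that $|\Phi_t(\bz)|_c\le Me^{-a_0t}|\bz|_c$ for all $t\ge0$ and all $\bz\in\cV\times\R^n$ with $|\bz|_c\le\delta_2$.
\end{assumption}

\begin{definition}\label{def-model}
Let $d,m\ge1$ and $1\le r\le\infty$. A \emph{model} of size $(d,m)$ and class $C^r$ consists of $G\in\R^d$ and globally Lipschitz $C^r$ maps $F:\R^m\times\R^d\to\R^d$ and $\gamma:\R^m\times\R^d\to\R$. It is required that $F(\cdot,0)$ be bounded and that, for some $\mu>0$ and all $\theta,\eta,\eta'$,
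\begin{equation}\label{contr}
(\eta-\eta')^\top[F(\theta,\eta)-F(\theta,\eta')]\le-\mu|\eta-\eta'|^2 .
\end{equation}
The model \emph{reproduces} a trajectory $v(\cdot)$ of \eqref{exo} if there are $\theta\in[0,1]^m$, $\alpha>0$ and an $\R^d$-valued $C^1$ map $\tau$, defined near $\cV\times\R^n$, with the following property. For each compact $\mathcal C\subset\R^n$ there is a constant $C$ such that
\begin{multline}\label{defect}
|L_{\ff}\tau-F(\theta,\tau)-Gu^*|+|u^*-\gamma(\theta,\tau)|\\
\le C\big(|\bz|_c+(1+t)^{-\alpha}\big)
\end{multline}
at all points $\bz=(v(t),z)$ with $t\ge0$ and $z\in\mathcal C$.
\end{definition}

\begin{assumption}[Countable immersion]\label{as3}
There is a countable family of models, of a common size $(d,m)$ and class $C^r$, such that each trajectory of \eqref{exo} in $\cV$ is reproduced by at least one of them.
\end{assumption}

\begin{remark}
No bound is assumed to be uniform over the family, or over the trajectories. This allows the models to degenerate near a resonance or a flat point of the plant.
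\end{remark}

\subsection{Two Classes Satisfying Assumption \ref{as3}}

The first class is described by a parameterized immersion.

{\bf Condition (A).} There are a map $\rho\mapsto\theta(\rho)\in\R^m$ and a $C^r$ function $\phi:\R^m\times\R^d\to\R$ such that
\begin{equation}\label{imm}
L_{\ff}^du^*=\phi\big(\theta(\rho),u^*,\dots,L_{\ff}^{d-1}u^*\big)\quad\text{on }\cZ .
\end{equation}
The map $\theta(\cdot)$ is Lipschitz, or merely continuous if $\cZ=\cV\times\mathcal A_z$.

Since $\cZ$ is forward invariant, \cite[Assumption 3]{WK} implies (A) with $r=2$. Nothing corresponding to \cite[Assumption 4]{WK} is imposed.

The second class places no restriction on $u^*$.

\begin{definition}\label{def-type}
The exosystem has \emph{minimal type} $(k,m)$ if there are countably many triples $(N_j,g_j,\Psi_j)$ as follows. Each $N_j$ is a compact connected manifold of dimension at most $k$. The vector field $g_j(\theta,\cdot)$ on $N_j$ and the map $\Psi_j(\theta,\cdot):N_j\to\R^{n_\rho+n_w}$ are jointly smooth on $\R^m\times N_j$. For each trajectory $v(\cdot)$ in $\cV$, there are $j$, $\theta$ and $\alpha>0$ such that
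\begin{itemize}
\item[(i)] the flow of $g_j(\theta,\cdot)$ is minimal;
\item[(ii)] $\Psi_j(\theta,\cdot)$ maps its integral curves to solutions of \eqref{exo} lying in $\cV$;
\item[(iii)] $\dist(v(t),\Psi_j(\theta,N_j))=O(t^{-\alpha})$ as $t\to\infty$.
\end{itemize}
It has \emph{torus type} if, in addition, each $N_j$ is a torus (possibly a point) and each $g_j(\theta,\cdot)$ is a constant field.
\end{definition}

{\bf Condition (B).} The exosystem has minimal type $(k,m)$, and $\cZ=\{(v,\pi(v)):v\in\cV\}$ for a smooth map $\pi$.

The requirement on $\cZ$ is the classical solvability of the regulator equations. The next lemma shows that the requirement on the exosystem holds in the standard cases.

\begin{lemma}\label{lem-types}
(a) If $s(\rho,w)=S(\rho)w$, the exosystem has torus type $(k,m)$, with $k=\lfloor n_w/2\rfloor$ and $m=n_\rho+k+(2k+1)n_w$.

(b) Suppose that each trajectory in $\cV$ is at distance $O(t^{-\alpha})$ from an equilibrium or a periodic orbit, where $\alpha>0$ may depend on the trajectory. Then the exosystem has torus type $(1,n_\rho+n_w+1)$.
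\end{lemma}
\begin{proof}
See Appendix \ref{app-types}.
\end{proof}

By the Poincar\'e--Bendixson theorem, (b) covers every Poisson stable exosystem with $n_w=2$. Definition \ref{def-type} also allows minimal flows that are not quasi-periodic, such as horocycle flows on compact quotients.

The link between recurrence and immersion is the following geometric fact. Note that the output $h$ is arbitrary; it is not assumed to be generic or to make the flow observable.

\begin{lemma}\label{lem-min}
Let $\varphi_t$ be a smooth minimal flow on a compact connected manifold $N$ of dimension at most $k$. Let $h:N\to\R$ be smooth, $d=2k+1$ and $2\le r\le\infty$. Suppose that each derivative of $h\circ\varphi_{-t}$ of order at most $r$ is $O(e^{\lambda_0t})$ on $N$ as $t\to\infty$, where $\lambda_0>0$. For $\Lambda=(\lambda_1,\dots,\lambda_d)\in(\lambda_0,\infty)^d$, define
\begin{equation}\label{T}
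\cT^\Lambda(\zeta)=\Big(\int_0^\infty e^{-\lambda_it}h(\varphi_{-t}\zeta)\,dt\Big)_{i=1}^d .
\end{equation}
Then, for some rational $\Lambda$, the map $\cT^\Lambda$ is a submersion onto an embedded $C^r$ submanifold of $\R^d$, and $h$ is constant on each of its fibres.
\end{lemma}
\begin{proof}
See Appendix \ref{app-min}.
\end{proof}

\begin{proposition}\label{pro-imm}
(a) Condition (A) implies Assumption \ref{as3}, with a single model of size $(d,m)$ and class $C^r$.

(b) Condition (B) implies Assumption \ref{as3}, with size $(2k+1,m)$ and any prescribed finite $r$. For torus type, one can take $r=\infty$.
\end{proposition}
\begin{proof}
See Appendix \ref{app-imm}.
\end{proof}

\section{Adaptive Regulator Design}\label{sec-3}

\subsection{Adaptive Internal Model}

Let $\sat:\R\to[-U,U]$ be smooth, $1$-Lipschitz and equal to the identity on $u^*(\cZ)$. The following standard high-gain estimate keeps the plant bounded while wrong models are being tried.

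\begin{lemma}\label{lem-bdd}
Under Assumption \ref{as1}, there are $\kappa_0,\bar x>0$ and a compact set $\mathbf Z\subset\cV\times\R^n$ with the following property. If a solution of \eqref{plant}--\eqref{exo} starts in $\cV\times\mathcal C_z\times\mathcal C_x$, and its continuous input satisfies $|u(t)+\kappa(t)x(t)|\le U$ with $\kappa(t)\ge\kappa_0$, then $\bz(t)\in\mathbf Z$ and $|x(t)|\le\bar x$ throughout.
\end{lemma}
\begin{proof}
See Appendix \ref{app-bdd}.
\end{proof}

Arrange the models of Assumption \ref{as3} in a sequence $(F_i,G_i,\gamma_i)$, $i\ge1$, in which each of them occurs infinitely often. Let $\mu_i$ be the constants in \eqref{contr}, and set
\begin{equation}\label{gains}
\begin{gathered}
\kappa_i=\kappa_0+i,\qquad c_i=e^{-i-R_i},\\
R_i=\max_{j\le i}\frac{\sup|F_j(\cdot,0)|+|G_j|(U+\kappa_i\bar x)}{\mu_j}.
\end{gathered}
\end{equation}
A scalar state $\sigma$ selects the model. Take a smooth partition of unity $(\psi_i)_{i\ge1}$ on $\R$ with $\psi_1=1$ on $(-\infty,2]$ and such that, for $i\ge2$, $\psi_i$ equals $1$ on $[i+\frac14,i+1]$ and vanishes outside $[i,i+\frac54]$. Put $\kappa(\sigma)=\sum_i\psi_i(\sigma)\kappa_i$ and $c(\sigma)=\sum_i\psi_i(\sigma)c_i$.

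The same state also selects the parameter. Let $\Gamma:\R\to[0,1]^m$ be $1$-periodic, map $[\frac12,1]$ onto the cube, and satisfy
\begin{equation}\label{holder}
|\Gamma(\sigma)-\Gamma(\sigma')|\le H|\sigma-\sigma'|^{1/m}.
\end{equation}
A Peano--Hilbert curve, run forwards and then backwards, has these properties \cite{SS}. With a smooth probability density $\chi$ supported in $[-1,1]$, define
\[
\Gamma_\epsilon(\sigma)=\int\Gamma(\sigma-\epsilon y)\chi(y)\,dy\in[0,1]^m .
\]

The regulator has state $(\eta,\hat\theta,\sigma)\in\R^{d+m+1}$ and reads
\begin{equation}\label{AIM}
\begin{aligned}
u&=\sat\Big(\sum_i\psi_i(\sigma)\gamma_i(\hat\theta,\eta)\Big)-\kappa(\sigma)x,\\
\dot\eta&=\sum_i\psi_i(\sigma)\big[F_i(\hat\theta,\eta)+G_iu\big],\\
\dot{\hat\theta}&=a(x)\big[\Gamma_\epsilon(\sigma)-\hat\theta\big],\\
\dot\sigma&=a(x)\,\epsilon,
\end{aligned}
\end{equation}
where $\epsilon=c(\sigma)x^{2m}$, $a(x)=e^{-1/x^2}$ and $a(0)=0$.

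This regulator is of class $C^r$. Indeed, the sums are locally finite. For $\epsilon>0$, the map $(\sigma,\epsilon)\mapsto\Gamma_\epsilon(\sigma)$ is smooth, with derivatives of order $j$ bounded by $O(\epsilon^{-j})$. Hence each derivative of $\Gamma_{c(\sigma)x^{2m}}(\sigma)$ grows at most polynomially in $1/|x|$ as $x\to0$, locally uniformly in $\sigma$. Its product with $a(x)$ is therefore smooth across $x=0$.

\subsection{Analysis with a Correct Model}

We first estimate the error on an interval on which a correct model is active, possibly with a wrong parameter. On such an interval $[t_0,t_1]\subset[0,\infty)$, consider $C^1$ weights $p$ that satisfy
\begin{equation}\label{weight}
p(t_0)=1,\quad \dot p\ge-\lambda p,\quad p(t)\ge(1+t-t_0)^{-\alpha},
\end{equation}
and write $\|y\|=\max_{[t_0,t_1]}|y|/p$.

\begin{lemma}\label{lem-gain}
Suppose Assumptions \ref{as1} and \ref{as2} hold. Let $(F,G,\gamma)$ reproduce $v(\cdot)$, with constants $\theta$ and $\alpha$. There are $\lambda,\kappa^*>0$, independent of $t_0,t_1$ and $p$, such that the following holds. Suppose that on $[t_0,t_1]$ the plant is driven by $v(\cdot)$, remains in $\mathbf Z\times[-\bar x,\bar x]$, and is controlled by
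\[
\dot\eta=F(\hat\theta,\eta)+Gu,\qquad u=\sat(\gamma(\hat\theta,\eta))-\kappa x,
\]
with $\hat\theta(\cdot)$ continuous and $\kappa\ge\kappa^*$ constant. Then, for every weight \eqref{weight},
\begin{equation}\label{gain}
\|x\|\le2\bar x+1+|\eta(t_0)|+\|\hat\theta-\theta\| .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app-gain}.
\end{proof}

\subsection{Adaptive Output Regulation}

\begin{theorem}\label{thm}
Suppose Assumptions \ref{as1}--\ref{as3} hold. For any compact sets $\mathcal C_z$ and $\mathcal C_x$, the regulator \eqref{AIM}, which has class $C^r$ and order $d+m+1$, solves the problem.
\end{theorem}

\begin{proof}
Fix an initial condition.

\emph{Step 1: the solution is complete.} By Lemma \ref{lem-bdd}, $\bz\in\mathbf Z$ and $|x|\le\bar x$. The estimate $\hat\theta$ stays in the convex hull of $\hat\theta(0)$ and $[0,1]^m$, and $0\le\dot\sigma\le\bar x^{2m}$. While $\sigma\le i+1$, only $\psi_1,\dots,\psi_i$ can be nonzero, so $|u|\le U+\kappa_i\bar x$. By \eqref{contr} and \eqref{gains},
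\[
\eta^\top\dot\eta\le\sum_{j\le i}\psi_j(\sigma)\mu_j|\eta|(R_i-|\eta|).
\]
Consequently,
\begin{equation}\label{etab}
|\eta|\le\max\{|\eta(0)|,R_i\}\quad\text{while }\sigma\le i+1 ,
\end{equation}
and the solution exists for all $t\ge0$.

\emph{Step 2: $\sigma$ is bounded.} Suppose instead that $\sigma\to\infty$. Choose a model that reproduces $v(\cdot)$, with constants $\theta,\alpha$, and take $\lambda,\kappa^*$ from Lemma \ref{lem-gain}. Let $C_\alpha\ge1$ satisfy $a(y)\le C_\alpha|y|^{1/\alpha}$ for all $y$, and set
\begin{gather*}
\nu=\min\{\lambda,\alpha,\tfrac12\},\qquad K_0=\max\{4H,\ \sup_t|\hat\theta(t)-\theta|\},\\
K_i=2\bar x+1+\max\{|\eta(0)|,R_i\}+K_0 .
\end{gather*}
By \eqref{gains}, $c_i$ times any fixed power of $K_i$ tends to zero. We can thus fix an index $i>\max\{1,\sigma(0)\}$ at which the chosen model occurs, with $\kappa_i\ge\kappa^*$ and
\begin{equation}\label{small}
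4C_\alpha c_iK_i^{2m+1/\alpha}<\nu .
\end{equation}
Let $\sigma(t_0)=i+\frac14$, and choose $\sigma^*\in[i+\frac12,i+1]$ with $\Gamma(\sigma^*)=\theta$. For $t\ge t_0$, as long as $\sigma<\sigma^*$, put
\[
\delta=\sigma^*-\sigma,\qquad p=\big(\delta/\delta(t_0)\big)^{1/m}.
\]
Then $p\le1$ and $\delta\le p^m\le4\delta$. Moreover, only the $i$-th model is active, $\kappa(\sigma)=\kappa_i$ and $c(\sigma)=c_i$.

Consider the inequalities
\begin{equation}\label{trap}
\delta>0,\qquad\epsilon<\nu\delta,\qquad a(x)\epsilon<\nu\delta\,p^{1/\alpha}.
\end{equation}
They hold whenever $\delta>0$ and $|x|\le K_ip$. Indeed, in that case $\epsilon\le4c_iK_i^{2m}\delta$ and $a(x)\le C_\alpha(K_ip)^{1/\alpha}$, so \eqref{small} applies. In particular, they hold at $t_0$.

Assume that \eqref{trap} first fails at a time $t_1>t_0$. Before $t_1$ we have $\dot\delta\ge-\nu\delta$, so $\delta>0$ on $[t_0,t_1]$. On this interval,
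\begin{equation}\label{pdot}
-\dot p=\frac{a(x)\epsilon}{m\delta}\,p\le\nu\min\{a(x)p,\ p^{1+1/\alpha}\}.
\end{equation}
This gives $\dot p\ge-\lambda p$ and $\frac{d}{dt}p^{-1/\alpha}\le1$, so $p$ satisfies \eqref{weight}. Next, \eqref{holder} yields
\[
|\Gamma_\epsilon(\sigma)-\theta|\le H(\delta+\epsilon)^{1/m}\le2Hp .
\]
By \eqref{AIM} and \eqref{pdot}, the ratio $\varrho=|\hat\theta-\theta|/p$ obeys
\[
D^+\varrho\le a(x)(2H-\varrho+\nu\varrho)\le a(x)(2H-\varrho/2).
\]
Hence $\|\hat\theta-\theta\|\le K_0$. Lemma \ref{lem-gain} and \eqref{etab} now give $|x|\le K_ip$ on $[t_0,t_1]$. So \eqref{trap} holds at $t_1$, a contradiction.

Thus \eqref{trap} holds for all $t\ge t_0$. In particular $\sigma<\sigma^*$, which contradicts $\sigma\to\infty$.

\emph{Step 3: the error vanishes.} By Step 2 and \eqref{etab}, the whole state is bounded, and so is $\dot x$. Since $c(\sigma(t))$ is bounded away from zero, the equation for $\sigma$ gives $\int_0^\infty a(x)x^{2m}dt<\infty$. Barbalat's lemma yields $x(t)\to0$.
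\end{proof}

Theorem \ref{thm}, Proposition \ref{pro-imm} and Lemma \ref{lem-types} combine to give the results announced in the Introduction.

\begin{corollary}[No immersion condition]\label{cor-B}
Suppose Assumptions \ref{as1} and \ref{as2} hold, with $\cZ$ the graph over $\cV$ of a smooth map. For any compact $\mathcal C_z,\mathcal C_x$, the problem is solved
\begin{itemize}
\item[(a)] by a $C^\infty$ regulator, if the exosystem is linear in $w$;
\item[(b)] by a $C^\infty$ regulator of order $n_\rho+n_w+5$, if the exosystem is as in Lemma \ref{lem-types}(b);
\item[(c)] by a $C^r$ regulator of order $2k+m+2$, for any prescribed finite $r$, if the exosystem has minimal type $(k,m)$. For torus type, $r=\infty$ is allowed.
\end{itemize}
\end{corollary}

\begin{corollary}[No monotonicity or excitation]\label{cor-A}
Suppose Assumptions \ref{as1}, \ref{as2} and Condition (A) hold. For any compact $\mathcal C_z,\mathcal C_x$, the problem is solved by a $C^r$ regulator of order $d+m+1$.
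\end{corollary}

\begin{remark}
In Corollary \ref{cor-B}, the order depends only on the exosystem, although the steady-state input may contain infinitely many harmonics. The regulator itself does depend on the plant. There is thus no conflict with \cite{BAM}, where smooth finite-dimensional regulators are shown not to be robust to arbitrary $C^0$ perturbations.
\end{remark}

\begin{remark}
The bound on the regulator state depends on the trajectory. No convergence rate, parameter identification, or robustness to persistent measurement noise is claimed. The list of models behind Corollary \ref{cor-B} is an enumeration, so that corollary should be read as an existence result.
\end{remark}

\section{An Illustrative Example and Some Limits}\label{sec-4}

This section concerns plants
\begin{equation}\label{simple}
\dot x=u-h(v),\qquad y_e=x,
\end{equation}
for which $n=0$ and Assumptions \ref{as1} and \ref{as2} hold with $\cZ=\cV$. If a locally Lipschitz regulator solves the problem, then on the $\omega$-limit set of each trajectory
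\begin{equation}\label{IMP}
x=0,\qquad\dot x_c=\varphi_c(x_c,0),\qquad\gamma_c(x_c,0)=h(v).
\end{equation}

Take $\dot w_1=\rho w_2$ and $\dot w_2=-\rho w_1$, with $\rho\in[1,2]$ and $|w|\le2$. Let
\[
h(v)=\begin{cases}e^{-1/(w_1-1)},&w_1>1,\\0,&w_1\le1,\end{cases}
\]
which describes a soft contact with an oscillating body. If $|w|>1$, the periodic signal $y(t)=h(v(t))$ vanishes on an interval but not identically. By uniqueness of solutions, it satisfies no equation \eqref{imm} with $\phi$ locally Lipschitz, whatever $d$ may be. So the immersion condition of \cite{WK} fails.

The structure of \cite{MPI07} is $\dot\eta=F\eta+Gu$, $u=\gamma(\eta)+\kappa(x)$, with $F$ a Hurwitz matrix and $\kappa(0)=0$. It cannot solve this problem with $\gamma$ locally Lipschitz. In steady state, $\eta$ is the periodic response to $y$ and $\gamma(\eta)=y$. The case $w=0$ forces $\gamma(0)=0$. For $|w|=1+\varepsilon$, the signal $y$ is nonzero for a time $O(\sqrt\varepsilon)$ in each period. Hence $|\eta|\le C\sqrt\varepsilon\,\max y$, whereas $\gamma(\eta)$ reaches $\max y$.

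On the other hand, the exosystem has torus type $(1,2)$, with
\[
g=\theta_1,\qquad\Psi(\theta,\zeta)=(\theta_1,\theta_2\sin\zeta,\theta_2\cos\zeta).
\]
Corollary \ref{cor-B} gives a $C^\infty$ regulator of order $6$. Here $C^\infty$ cannot be improved to real analytic, since \eqref{IMP} would then make $y$ analytic.

The following observations delimit the results. Item (c) shows that the manifolds in Definition \ref{def-type} cannot be replaced by arbitrary minimal sets.

\begin{proposition}\label{pro-limits}
Consider locally Lipschitz regulators and plants of the form \eqref{simple}.
\begin{itemize}
\item[(a)] For $d=2$ and each $m$, there is a plant satisfying (A) for which any solution of the problem has order at least $d+m$.
\item[(b)] There is a plant satisfying (B), with torus type, for which no solution makes $y_e\to0$ uniformly in $v(0)$.
\item[(c)] There is a plant, with $\cV$ a minimal set of the exosystem, for which the problem has no solution.
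\end{itemize}
\end{proposition}
\begin{proof}
See Appendix \ref{app-limits}.
\end{proof}

\section{Conclusion}\label{sec-5}

A countable list of parameterized internal models is enough for exact semiglobal regulation of the exponentially minimum-phase plants \eqref{plant} by one finite-dimensional regulator, as smooth as the models. Such a list always exists when the steady state is a smooth graph over a linear or periodic exosystem. A nonlinearly parameterized immersion supplies one as well, without monotonicity or excitation. It remains open whether, for harmonic exosystems and arbitrary smooth plants of this class, a smooth regulator can also make the zero-error attractor asymptotically stable.

\appendix

Throughout, $\Sigma_t$ denotes the flow of \eqref{exo}, after its vector field has been cut off outside a neighborhood of $\cV$ so as to have compact support.

\subsection{Proof of Lemma \ref{lem-types}}\label{app-types}

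(a) Up to an exponentially decaying term, a solution that is bounded for $t\ge0$ equals a solution of the form
\[
\mathsf a_0+\sum_{i=1}^k(\mathsf a_i\cos\omega_it+\mathsf b_i\sin\omega_it).
\]
The $\omega_i$ generate a free abelian group of rank $k'\le k$. Hence $\omega_i=n_i^\top\bar\omega$, where $n_i\in\mathbb Z^{k'}$ and $\bar\omega\in\R^{k'}$ has rationally independent entries. Index the triples by $(k',n_1,\dots,n_k)$. Take $N=\R^{k'}/2\pi\mathbb Z^{k'}$, $g=\bar\omega$ and
\[
\Psi=\Big(\rho,\ \mathsf a_0+\sum_{i=1}^k(\mathsf a_i\cos n_i^\top\zeta+\mathsf b_i\sin n_i^\top\zeta)\Big).
\]
The parameter $\theta$ lists $\rho$, $\bar\omega$ (padded with zeros) and the coefficients. The flow is minimal by Kronecker's theorem. The orbit of $\zeta=0$ is mapped to a solution, and by density so is every orbit. The image of $\Psi(\theta,\cdot)$ is the $\omega$-limit set of $v(\cdot)$, so it lies in $\cV$.

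(b) Take a smooth compactly supported $\psi$ with $\sum_{j\in\mathbb Z}\psi(\zeta+j)=1$. Let $N=\R/\mathbb Z$, $\theta=(v_0,\log T)$, $g=1/T$ and
\[
\Psi(\theta,\zeta)=\sum_{j\in\mathbb Z}\psi(\zeta+j)\,\Sigma_{(\zeta+j)T}(v_0).
\]
If $\Sigma_T(v_0)=v_0$, then $\Psi(\theta,\zeta)=\Sigma_{\zeta T}(v_0)$. This parameterizes every equilibrium and periodic orbit in $\cV$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem-min}}\label{app-min}

Write $\zeta\sim\zeta'$ if $h(\varphi_{-t}\zeta)=h(\varphi_{-t}\zeta')$ for all $t\ge0$, and set
\[
\mathcal N_\zeta=\bigcap_{t\ge0}\ker d(h\circ\varphi_{-t})_\zeta .
\]

\emph{Step 1: generic poles.} We claim that, for almost every $\Lambda$, the fibres of $\cT^\Lambda$ are the classes of $\sim$ and $\ker d\cT^\Lambda_\zeta=\mathcal N_\zeta$ for all $\zeta$. The argument is that of \cite{Cor,AP}.

Let $\cT_\lambda$ be the integral in \eqref{T} with pole $\lambda$. On the open set $O=\{(\zeta,\zeta'):\zeta\not\sim\zeta'\}$, put $e(\lambda,o)=\cT_\lambda(\zeta)-\cT_\lambda(\zeta')$. For each $o\in O$, this is the Laplace transform of a nonzero continuous function. It is therefore analytic in $\lambda$ and not identically zero. So at each zero of $e$ there is $j\ge0$ with $\partial_\lambda^je=0\ne\partial_\lambda^{j+1}e$.

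All the functions $\partial_\lambda^je$ are $C^1$. By the implicit function theorem, the zeros of $e$ lie on countably many graphs $\lambda=l(o)$ of $C^1$ functions on open subsets of $O$. A tuple $\Lambda$ with $e(\lambda_i,o)=0$ for all $i$ and some $o$ thus lies in the image of one of countably many $C^1$ maps $(l_1,\dots,l_d)$. These images are null sets, because $\dim O\le2k<d$.

The same reasoning applies to $e=d(\cT_\lambda)_\zeta X$ on the open subset $\{(\zeta,X):X\notin\mathcal N_\zeta\}$ of the tangent bundle. This proves the claim. Fix such a $\Lambda$ and write $\cT=\cT^\Lambda$ and $Y=\cT(N)$. Note that $h$ is constant on the fibres.

\emph{Step 2: constant rank.} Every backward orbit is dense, since its limit set is nonempty, closed and invariant. This has the following consequence.

$(\ast)$ \emph{If $\mathsf n:N\to\mathbb Z$ is upper semicontinuous and $\mathsf n(\varphi_{-t}\zeta)\ge\mathsf n(\zeta)$ for all $\zeta$ and $t\ge0$, then $\mathsf n$ is constant.}

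Indeed, for each $\zeta$ the set $\{\mathsf n\ge\mathsf n(\zeta)\}$ is closed and contains a backward orbit.

Since $d\varphi_{-t}\mathcal N_\zeta\subset\mathcal N_{\varphi_{-t}\zeta}$ for $t\ge0$, the function $\dim\mathcal N_\zeta$ satisfies $(\ast)$. So $\cT$ has constant rank $k_0$, and its fibres are compact submanifolds of codimension $k_0$.

Let $\mathsf n(\zeta)$ be the number of components of the fibre through $\zeta$. For $t\ge0$, the diffeomorphism $\varphi_{-t}$ embeds this fibre in the fibre through $\varphi_{-t}\zeta$. The image is compact, and it is open because the dimensions agree. Hence $\mathsf n(\varphi_{-t}\zeta)\ge\mathsf n(\zeta)$.

\emph{Step 3: the image has no crossings.} Let $S$ be a component of a fibre $\cT^{-1}(y)$. By the rank theorem, the range of $d\cT$ is locally constant, hence constant, along $S$. Let $P$ be the orthogonal projection onto this range. Near $S$ the map $P\cT$ has rank $k_0$, so $\ker d(P\cT)=\ker d\cT$ there.

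Let $\Pi$ be a $C^1$ retraction of a neighborhood of $S$ onto $S$. The map $(\Pi,P\cT)$ is injective on $S$ and is a local diffeomorphism at the points of $S$. It thus maps an arbitrarily small neighborhood $\mathcal U$ of $S$ diffeomorphically onto $S\times B$, where $B$ is a ball. Each slice $S\times\{y'\}$ is connected and tangent to $\ker d\cT$, so $\cT$ is constant on it. Therefore $\cT(\mathcal U)$ is a $C^r$ graph over $B$, and $\cT|_{\mathcal U}$ is a submersion onto this graph with connected fibres.

Choose disjoint neighborhoods $\mathcal U_1,\mathcal U_2,\dots$ of this kind, one for each component of $\cT^{-1}(y)$. By compactness, the fibre over any point of $Y$ near $y$ lies in their union. It meets each of them in a connected or empty set. Thus $\mathsf n$ is upper semicontinuous, and by $(\ast)$ it is constant. It follows that each such fibre meets \emph{every} one of the neighborhoods. Hence $Y$ coincides with $\cT(\mathcal U_1)$ near $y$. This shows that $Y$ is an embedded submanifold and that $\cT:N\to Y$ is a submersion.

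\emph{Step 4: rational poles.} Every $\cT^{\Lambda'}$ is constant on the classes of $\sim$, so $\cT^{\Lambda'}=E_{\Lambda'}\circ\cT$ for a map $E_{\Lambda'}:Y\to\R^d$. Finitely many local sections of $\cT$ show that $E_{\Lambda'}$ is $C^r$ and tends to the inclusion in the $C^1$ topology as $\Lambda'\to\Lambda$. Embeddings of a compact manifold form an open set. Thus every rational $\Lambda'$ close to $\Lambda$ has the required properties. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{pro-imm}}\label{app-imm}

(a) After an affine change of the parameter, $\theta(\rho)\in[0,1]^m$. Multiplying $\phi$ by a cutoff, we can make it compactly supported without affecting \eqref{imm}. Choose $G_0$ so that $A_0=A_d-G_0C_d$ is Hurwitz, and let $QA_0+A_0^\top Q=-I$. For $\ell\ge1$, put $\Delta_\ell=\diag(1,\ell,\dots,\ell^{d-1})$ and
\begin{gather*}
F(\theta,\eta)=\ell A_0\eta+\ell^{1-d}B_d\phi(\theta,\Delta_\ell\eta),\quad G=\ell G_0,\\
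\gamma(\theta,\eta)=C_d\eta,\qquad\tau=\Delta_\ell^{-1}(u^*,\dots,L_{\ff}^{d-1}u^*)^\top .
\end{gather*}
The second term of $F$ has a Lipschitz constant in $\eta$ that is bounded independently of $\ell$. So for large $\ell$, \eqref{contr} holds in the coordinates $Q^{1/2}\eta$.

With $\theta=\theta(\rho)$, the left side of \eqref{defect} is a constant multiple of $|L_{\ff}^du^*-\phi(\theta(\rho),\Delta_\ell\tau)|$. This vanishes on $\cZ$. Comparing $\bz$ with a nearest point of $\cZ$ bounds it by $C|\bz|_c$ on compact sets. When $\cZ=\cV\times\mathcal A_z$, that point has the same $\rho$, so no Lipschitz property of $\theta(\cdot)$ is used.

(b) We may assume $r\ge2$. Put $d=2k+1$, and let $h$ be a smooth compactly supported function equal to $u^*(v,\pi(v))$ on $\cV$.

Fix a triple $(N,g,\Psi)$ and an integer $J$. Let $\varphi^\theta_t$ be the flow of $g(\theta,\cdot)$, and put $h_\theta=h\circ\Psi(\theta,\cdot)$. By the variational equations, there is $\lambda_0$ such that the derivatives of $h_\theta(\varphi^\theta_{-t}\zeta)$ in $(\theta,\zeta)$, up to order $r$, are $O(e^{\lambda_0t})$ for $|\theta|\le J$. For torus type all derivatives grow polynomially, so $r=\infty$ is allowed. We also take $\lambda_0$ larger than the Lipschitz constant of the vector field of $\Sigma_t$.

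Fix a rational $\Lambda\in(\lambda_0,\infty)^d$, and let $\cT_\theta$ be the map \eqref{T} for $(\varphi^\theta,h_\theta)$. It is jointly $C^r$ in $(\theta,\zeta)$ for $|\theta|<J$. There are countably many choices of the triple, $J$ and $\Lambda$. For each choice we now build countably many functions $\gamma$.

\emph{Step 1: a countable family.} Cover $N$ by finitely many parameterizations $\R^{\dim N}\to N$. A \emph{patch} consists of the following data, for some $0\le k_0\le\dim N$:
\begin{itemize}
\item a map $\iota:\R^{k_0}\to N$, which is a rational affine map followed by one of the parameterizations;
\item a coordinate projection $P:\R^d\to\R^{k_0}$;
\item a rational open box in $\{|\theta|<J\}\times\R^{k_0}$ on which $(\theta,y)\mapsto(\theta,P\cT_\theta(\iota(y)))$ is a diffeomorphism onto an open set.
\end{itemize}
Write the inverse as $(\theta,y')\mapsto(\theta,\mathsf y(\theta,y'))$. The patch defines the $C^r$ function
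\[
\gamma^\circ(\theta,\eta)=h_\theta\big(\iota(\mathsf y(\theta,P\eta))\big)
\]
on an open subset of $\R^m\times\R^d$.

For each rational open box $\mathcal B\subset\R^{m+d}$, fix a smooth $\chi_{\mathcal B}$ that is compactly supported in $\mathcal B$ and equals $1$ on the concentric box $\frac12\mathcal B$ of half the size. Let $\mathcal G$ be the set of finite sums
\begin{equation}\label{glue}
\gamma=\sum_i\gamma_i^\circ\,\chi_{\mathcal B_i}\prod_{i'<i}(1-\chi_{\mathcal B_{i'}}),
\end{equation}
where $\gamma_i^\circ$ comes from a patch and is defined on $\mathcal B_i$. The set $\mathcal G$ is countable, and its members are compactly supported $C^r$ functions.

\emph{Step 2: the family contains an exact readout.} Suppose that $|\theta|<J$ and that $\cT_\theta$ has the properties stated in Lemma \ref{lem-min}. We claim that some $\gamma\in\mathcal G$ satisfies
\begin{equation}\label{readout}
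\gamma(\theta,\cT_\theta(\zeta))=h_\theta(\zeta)\qquad\text{for all }\zeta\in N .
\end{equation}
Let $Y=\cT_\theta(N)$, $k_0=\dim Y$ and $\eta_0\in Y$. Choose $P$ that restricts to a chart of $Y$ near $\eta_0$. The fibre over $\eta_0$ has codimension $k_0$, so some affine $\iota$ meets it transversally. A transversal intersection survives small perturbations, so $\iota$ can be taken rational. The inverse function theorem then provides a patch with $\cT_\theta(\iota(\mathsf y(\theta,P\eta_0)))=\eta_0$.

For $\eta\in Y$ near $\eta_0$, the point $\cT_\theta(\iota(\mathsf y(\theta,P\eta)))$ lies in $Y$, is near $\eta_0$, and has the same projection as $\eta$. It therefore equals $\eta$. So $\gamma^\circ(\theta,\eta)$ is the value of $h_\theta$ on the fibre over $\eta$.

Choose a rational box $\mathcal B$ in the domain of $\gamma^\circ$, with $(\theta,\eta_0)\in\frac12\mathcal B$, so small that this conclusion holds on $\mathcal B\cap(\{\theta\}\times Y)$. Finitely many of the boxes $\frac12\mathcal B$ cover $\{\theta\}\times Y$. The corresponding weights in \eqref{glue} sum to one on this set, which proves \eqref{readout}.

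\emph{Step 3: the models.} For all the choices above, take
\[
F(\theta,\eta)=-\diag(\Lambda)\eta,\qquad G=(1,\dots,1)^\top,
\]
together with any $\gamma\in\mathcal G$ and any integer translate of $\gamma$ in $\theta$. The translates serve only to bring $\theta$ into $[0,1]^m$. This is a countable family of models.

Given $v(\cdot)$, take the triple and $\theta$ from Definition \ref{def-type}, then $J>|\theta|$, then $\Lambda$ from Lemma \ref{lem-min}, and finally $\gamma$ from \eqref{readout}. Define
\[
\tau_i(v)=\int_0^\infty e^{-\lambda_it}h(\Sigma_{-t}v)\,dt .
\]
By the choice of $\lambda_0$, this is $C^1$, and $L_{\ff}\tau=-\diag(\Lambda)\tau+Gh$ on $\cV\times\R^n$. By Definition \ref{def-type}(ii), $\tau\circ\Psi(\theta,\cdot)=\cT_\theta$. Hence $h=\gamma(\theta,\tau)$ on $E=\Psi(\theta,N)$. On compact sets, the left side of \eqref{defect} is thus at most
\begin{multline*}
(\sqrt d+1)|u^*(v,z)-h(v)|+|h(v)-\gamma(\theta,\tau(v))|\\
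\le C\big(|z-\pi(v)|+\dist(v,E)\big).
\end{multline*}
Since $\pi$ is Lipschitz on $\cV$, we have $|z-\pi(v)|\le C|\bz|_c$. Definition \ref{def-type}(iii) now gives \eqref{defect}. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem-bdd}}\label{app-bdd}

Let $R\ge1$ bound $|\cdot|_c$ on $\cV\times\mathcal C_z$, and let $\bar x>\max_{\mathcal C_x}|x|$. Choose $T$ with $\delta_1(R,T)\le R/2$, and set
\[
\mathbf Z=\{\bz\in\cV\times\R^n:|\bz|_c\le\delta_1(R,0)+R\}.
\]
Let $Q$ bound $|q|+bU$ on $\mathbf Z\times[-\bar x,\bar x]$. While the solution is in this set, $D^+|x|\le-b_0\kappa_0|x|+Q$. If $\kappa_0>Q/(b_0\bar x)$, it follows that $|x|<\bar x$. Also, the integral of $|x|$ over an interval of length at most $T$ is at most $(\bar x+QT)/(b_0\kappa_0)$.

Suppose that $|\bz(jT)|_c\le R$ for some integer $j\ge0$. By Gronwall's inequality, for $0\le t\le T$ and as long as $\bz$ remains in $\mathbf Z$,
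\[
|\bz(jT+t)-\Phi_t(\bz(jT))|\le C/\kappa_0,
\]
with $C$ independent of $\kappa_0$ and $j$. Take $\kappa_0$ so large that this is at most $R/2$. Then $|\bz|_c\le\delta_1(R,0)+R/2$ on this interval, so $\bz$ cannot leave $\mathbf Z$, and $|\bz((j+1)T)|_c\le R$. Induction on $j$ completes the proof. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem-gain}}\label{app-gain}

The constants below may depend on the model, $v(\cdot)$, $\mathbf Z$ and $\bar x$, but not on $\kappa,t_0,t_1,p,\hat\theta$ or $\eta$.

By Assumptions \ref{as1} and \ref{as2}, there is $T>0$ with $|\Phi_T(\bz)|_c\le\frac14|\bz|_c$ on $\mathbf Z$. Choose $\lambda>0$ with $e^{\lambda T}\le2$ and $2\lambda\le\mu$. Put $\mathsf d(t)=|\bz(t)|_c$. For $t\ge t_0+T$, Gronwall's inequality gives
\[
\mathsf d(t)\le\tfrac14\mathsf d(t-T)+C\max_{[t-T,t]}|x| .
\]
By \eqref{weight}, $p\le2p(t)$ on $[t-T,t]$. For $t\le t_0+T$, $\mathsf d$ is bounded and $p\ge\frac12$. Hence $\|\mathsf d\|\le C(1+\|x\|)$. The function
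\[
e=|x|+\mathsf d+|\hat\theta-\theta|+(1+t)^{-\alpha}
\]
therefore satisfies
\begin{equation}\label{enorm}
\|e\|\le C(1+\|x\|+\|\hat\theta-\theta\|).
\end{equation}

As in \cite{MPI07,WK}, we remove $u$ from the filter equation by a change of variables. Let
\[
\beta=\int_0^x\frac{dy}{b(\bz,y)},\qquad\xi=\eta-\tau(\bz)-G\beta .
\]
Along the solution, $\beta=O(|x|)$, and
\[
\dot\beta=u-u^*(\bz)+O(|x|),\qquad\dot\tau=L_{\ff}\tau+O(|x|).
\]
Using \eqref{defect} and the Lipschitz property of $F$, we get
\[
\dot\xi=F(\theta,\tau+\xi)-F(\theta,\tau)+O(e).
\]
So $D^+|\xi|\le-\mu|\xi|+Ce$ by \eqref{contr}.

Next, $|\sat(u^*)-u^*|\le C\mathsf d$, since the left side vanishes on $\cZ$. Together with \eqref{defect}, this gives
\[
|\sat(\gamma(\hat\theta,\eta))-u^*|\le C(|\xi|+e).
\]
Since $\dot x=b\,(u-u^*+O(|x|))$, it follows that
\[
D^+|x|\le-b_0\kappa|x|+C(|\xi|+e).
\]

Now let $y\ge0$ satisfy $D^+y\le-\mu'y+e'$ with $\mu'\ge2\lambda$. Then $D^+(y/p)\le-\frac{\mu'}2(y/p)+\|e'\|$, and so $\|y\|\le y(t_0)+2\|e'\|/\mu'$. Apply this first to $|\xi|$, and then to $|x|$ with $b_0\kappa\ge2\lambda$. With \eqref{enorm}, we obtain
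\[
\|x\|\le\bar x+\frac C\kappa\big(1+|\eta(t_0)|+\|x\|+\|\hat\theta-\theta\|\big).
\]
For $\kappa\ge2C$, this yields \eqref{gain}. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{pro-limits}}\label{app-limits}

Fix $x(0)$ and $x_c(0)$ throughout.

(a) Take $\dot w_1=w_2$, $\dot w_2=-\sum_{i=1}^m\rho_iw_1^{2i-1}$ and $h=w_1$. Let $\cV$ be the set where $\rho\in[1,2]^m$ and the energy is at most one. All trajectories are periodic. By \eqref{IMP}, each signal $w_1(\cdot)$ is thus an output of the unforced regulator.

At a nonconstant solution, a first-order variation of $(\rho,w(0))$ that leaves $w_1(\cdot)$ unchanged must be zero, because the odd powers of $w_1$ are linearly independent. Hence, for suitable $m+2$ sampling times, the sample vectors of these signals cover an open subset of $\R^{m+2}$. The samples of the unforced regulator's output are locally Lipschitz in its initial state. So $n_c\ge m+2$.

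(b) Take $\dot w=w(1-w)$ on $[0,1]$, with $h=0$ on $[0,\frac12]$ and $h(1)=1$. Lemma \ref{lem-types}(b) applies. Suppose that convergence is uniform. Along the trajectory with $w\equiv0$, choose $t_j\to\infty$ with $x_c(t_j)\to\bar x_c$. The trajectory with $w(t_j)=\frac12$ has the same $(x,x_c)$ up to time $t_j$.

By uniformity and continuous dependence, the solutions starting at $(w,x,x_c)=(0,0,\bar x_c)$ and at $(\frac12,0,\bar x_c)$ both have $x\equiv0$. They therefore have the same $x_c(\cdot)$ and the same input. But this input is zero for the first and equals $h(w(t))\not\equiv0$ for the second.

(c) Realize a Sturmian subshift $\mathcal X\subset\{0,1\}^{\mathbb Z}$ inside Smale's horseshoe on the sphere. Suspend the diffeomorphism, embed the resulting manifold in a Euclidean space, and extend its vector field. Let $\cV$ be the suspension of $\mathcal X$, which is a minimal set. Choose a smooth $h$ that, along the trajectory coded by $\omega\in\mathcal X$, equals $\omega_j$ times a fixed bump of integral one on each interval $[j,j+1]$.

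Suppose that a regulator solves the problem. For integers $R,T\ge1$, let $\mathcal X_{R,T}$ be the set of sequences for which $|x_c|\le R$ and $|x|\le\varepsilon_R$ on $[T,\infty)$. Here $\varepsilon_R\in(0,1]$ is chosen below. These countably many sets cover $\mathcal X$.

If $\omega,\omega'\in\mathcal X_{R,T}$ agree at the indices $0,\dots,j-1$, with $j\ge T$, then $(x,x_c)$ agree at time $j$. Gronwall's inequality gives $|u-u'|\le C_R\varepsilon_R$ on $[j,j+1]$, where $C_R$ depends only on $R$ and the regulator. Integrating \eqref{simple} gives $|\omega_j-\omega_j'|\le(C_R+2)\varepsilon_R$. Choose $\varepsilon_R<1/(C_R+2)$; then $\omega_j=\omega_j'$.

Thus $\mathcal X_{R,T}$ contains at most $2^T$ distinct forward sequences. This is impossible, since $\mathcal X$ has uncountably many. \hfill$\blacksquare$

\end{document}
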